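# A maximum flow in a node-capacitated network in O(n²) time

Claude

*Autonomous unpublished manuscript*

A randomized algorithm is given that finds a maximum flow in $O(n^2)$ expected time on a word RAM. It applies when the finite capacities are polynomially bounded integers carried by the nodes or, more generally, by at most $n^2/\log^b n$ arcs, where $b$ is an absolute constant. In particular, a maximum bipartite matching is found in $O(n^2)$ expected time, which is linear for dense graphs.

**1. Statement of the result.** Karzanov's preflow algorithm [1] runs through the $O(n)$ stages of Dinitz's scheme [2] and spends $O(n^2)$ time on each. Here and below $n$ and $m$ denote the numbers of nodes and arcs. On a dense network, one stage thus takes as long as reading the input. This note asks whether the entire problem can be solved in the time of one stage, and shows that for node capacities it can.

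The bound $O(n^3)$ was lowered to $O(n^3/\log n)$ in [3], and $O(n^{2.5}/\log n)$ was reached for bipartite matching in [4]. For polynomially bounded integer capacities, interior point methods gave $(m+n^{1.5})\log^{O(1)}n$, first for bipartite matching [5] and then for flows [6]. These were followed by $m^{1+o(1)}$ [7], a combinatorial bound $n^2\log^{O(1)}n$ [8], and recently $m\log^{O(1)}n$ [9]. When $m$ is of order $n^2$, each of these bounds exceeds the input size by an unbounded factor, even for bipartite matching. Networks with few finite capacities are also studied in [10], where the aim is a strongly polynomial bound.

A *network* is a digraph without parallel arcs, with a source $s$, a sink $t$ and capacities $c(a)\in\mathbb Z_+\cup\{\infty\}$. We use a randomized RAM with words of $\Theta(\log n)$ bits, and $\log$ is to base 2.

**Theorem.** *There is an absolute constant $b$ with the following property. Suppose that at most $n^2/\log^b n$ arcs of a network have finite capacity, that these capacities are $n^{O(1)}$, and that the maximum flow value is finite. Then an integer maximum flow and a minimum cut can be found in $O(n^2)$ expected time. The output is always correct.*

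The usual reductions of the following problems create only $O(n)$ arcs of finite capacity.

**Corollary.** *For integer data of size $n^{O(1)}$, each of the following can be found in $O(n^2)$ expected time:*

- *a maximum matching and a minimum-weight vertex cover in a bipartite graph;*
- *a maximum flow and a minimum separator between nonadjacent terminals in a node-capacitated digraph;*
- *a maximum-weight closure in a digraph.*

The bound is optimal if the adjacency table is stored one entry per word, since $\Omega(n^2)$ probes are needed even to detect an edge. The theorem does not cover networks with $\Theta(n^2)$ finite arc capacities, and for those the question remains open. The algorithm is not strongly polynomial, and its constants are far from practical.

The algorithm follows a path of node potentials. Two ideas make this cheap.

First, it guesses that a few randomly chosen potential differences will change little in the next step. This guess implies all but a small fraction of the constraints, up to a logarithmic factor. The remaining constraints are few enough to be handed to a near-linear flow algorithm.

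Second, the remaining constraints lie in a few rectangles of the adjacency table. All these rectangles, over the whole run, can be searched so that each cell is inspected once, at constant cost.

Several tools come from earlier work. Short-step path following goes back to [11], and barriers that weight nodes equally are in the spirit of [12]. The count in Lemma 3 combines the sampling argument of [13] with greedy spanners [14]. Remembering inspected rectangles is the idea of Larsen and Williams [15], who use the polynomial method of [16]. Decoding sparse matrix products appears in [17], and piecewise linear treatment of convex costs in [18]. Lemma 5 adapts the detection of large changes in [5].

**2. Potentials and bundles.** For each node $x$, introduce a *row* $x'$ and a *column* $x''$. Add arcs $(x,x')$ and $(x'',x)$ whose capacity exceeds the sum of all original finite capacities. Replace each infinite arc $(x,z)$ by $(x',z'')$. The problem is unchanged, because a maximum flow can be taken acyclic.

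We may assume that the number $n$ of rows is a sufficiently large power of two. Let $V$ be the new node set and $\nu$ the maximum flow value. Let $A_0$ be the set of finite arcs and $M$ their total capacity. The infinite arcs are now cells of an $n\times n$ table. From here on, the unqualified word *arc* means an infinite arc.

A *potential* is a vector $y\in[0,1]^V$ with $y_s=1$ and $y_t=0$. The *length* of a cell $(u,v)$ is $\ell_y(u,v)=y_v-y_u$. A potential is *admissible* if all arcs have nonnegative length. Put
$$F(y)=\sum_{(x,z)\in A_0}c(x,z)\max(y_x-y_z,0).$$
For admissible $y$ this is the average capacity of the threshold cuts of $y$, so $F(y)\ge\nu$. Let $y^{\rm in}$ equal 1 on $s$ and the columns, and 0 elsewhere. It gives every cell length 1.

Let $\kappa=\Theta(\log^a n)$ be a power of two. The absolute constant $a$ is fixed in Section 6. The notation $\tilde O$ hides powers of $\log n$ whose exponents *do not depend on $a$*. Set
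$$\delta=\kappa^{-20},\quad \delta_1=\kappa^{-15},\quad K=\kappa^{38},\quad W=\delta^{-2}n\log n,\quad \gamma=\log^{-5}n.$$
Let $\rho$ be the largest power of $1/8$ not exceeding $1/(18WM)$. The powers of 8 between $\rho$ and $8^{40}$ are called *scales*. There are $O(\log n)$ scales.

For each row $u$ and each $k\in\{1,2,4,\dots,K\}$, perform the following *trial* $\delta^{-2}$ times. Draw $k$ columns independently and uniformly, and collect the arcs from $u$ to these columns. The nonempty sets obtained are the *bundles* $S_i$; there are at most $W$ of them. Define
$$g_i(y)=\min_{e\in S_i}\ell_y(e),\qquad \Phi_\tau(y)=\tau F(y)-\sum_i\ln g_i(y).$$
For each $0<\tau\le 8W$, fix an admissible minimizer $y^\tau$ of this convex function, depending only on the network and the bundles. Write
$$G_\tau(y)=\Phi_\tau(y)-\Phi_\tau(y^\tau).$$

The optimality condition at $y^\tau$ provides, for each $i$, a probability distribution on the arcs of $S_i$ that are shortest for $y^\tau$. Let $\bar g_i(y)\ge g_i(y)$ be the mean of $\ell_y$ under this distribution. The condition states that, for all admissible $y$,
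$$\tau F(y)-\tau F(y^\tau)\ \ge\ \sum_i\Big(\frac{\bar g_i(y)}{g_i(y^\tau)}-1\Big).\tag{1}$$
Taking $y=y^{\rm in}$ gives $g_i(y^\tau)\ge 1/(1+\tau M)\ge2\rho$. With $r_i=g_i(y)/g_i(y^\tau)$, we also obtain
$$G_\tau(y)\ge\sum_i D_i,\qquad D_i:=\frac{\bar g_i(y)}{g_i(y^\tau)}-1-\ln r_i\ \ge\ r_i-1-\ln r_i\ \ge\ 0.\tag{2}$$

**Lemma 1.** *If $y$ is admissible, $0\le\theta\le1$ and $\tau'=(1+\theta)\tau\le 8W$, then $G_{\tau'}(y)\le3G_\tau(y)+\theta^2W$.*

*Proof.* For $r>0$ we have
$$(1+\theta)(r-1)-\ln r\ge\ln(1+\theta)-\theta\ge-\theta^2/2.$$
Applying (1) to $y^{\tau'}$ therefore gives $G_{\tau'}(y^\tau)\le\theta^2W/2$. Next,
$$\Phi_{\tau'}(y)-\Phi_{\tau'}(y^\tau)=(1+\theta)G_\tau(y)+\theta\sum_i\ln r_i.$$
Since $\theta\ln r\le r-1-\ln r+\theta^2/2$, inequality (2) bounds the last term by $G_\tau(y)+\theta^2W/2$. ∎

Call an admissible $y$ *$\theta$-close for $\tau$* if $G_\tau(y)\le2\theta^2W$. Given $y$, let $d(u,\sigma)$ be the number of arcs in row $u$ with $\ell_y\le\sigma$. Let $d^*(u,\sigma)$ count those among them with $\ell_{y^\tau}>8\sigma$.

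**Lemma 2.** *With high probability over the bundles, the following statements hold for all $\tau\le8W$, all $\theta\ge\delta$, and all $y$ that are $\theta$-close for $\tau$.*

(a) *For every scale $\sigma$,*
$$\sum_u\frac{d^*(u,\sigma)}{\max(d(u,8\sigma),\,n/K)}=O(\theta^2n\log n).$$

(b) *Only $\tilde O(\theta^2n^2)$ arcs satisfy $\ell_y\le\rho$ or $|\ell_y-\ell_{y^\tau}|>\gamma\ell_{y^\tau}$.*

*Proof.* Consider sets $X_u\subseteq Y_u$ of arcs in each row $u$, and put $m_u=\max(|Y_u|,n/K)$. Call a trial in row $u$ *isolating* if exactly one draw falls in $Y_u$ and this draw lies in $X_u$. For the value of $k$ with $n/2<km_u\le n$, a trial is isolating with probability
$$\frac{k|X_u|}{n}\Big(1-\frac{|Y_u|}{n}\Big)^{k-1}\ge\frac{|X_u|}{2e\,m_u}.$$

For (a), let $X_u$ and $Y_u$ be the sets counted by $d^*(u,\sigma)$ and $d(u,8\sigma)$. For (b), let $X_u$ consist of the arcs described there, and let $Y_u$ consist of all arcs of the row.

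Now let $(y,y^\tau)$ range over all pairs of vectors. For a fixed scale, these families of sets are determined by the signs of $O(n^2)$ affine functions of $O(n)$ variables. Hence there are only $n^{O(n)}$ families. By Chernoff's bound and a union bound, with high probability every family satisfies
$$\sum_u|X_u|/m_u=O\big(\delta^2(I+n\log n)\big),\tag{3}$$
where $I$ is its number of isolating trials.

In case (a), the bundle $S_i$ of an isolating trial has one arc with $\ell_y\le\sigma$ and $\ell_{y^\tau}>8\sigma$. Its other arcs have $\ell_y>8\sigma$. Put $g=g_i(y^\tau)$.

- If $g>8\sigma$, then $D_i\ge\ln8-1>1$.
- Otherwise the distinguished arc is not shortest for $y^\tau$. Then $\bar g_i(y)>8\sigma$, so $D_i\ge8\sigma/g-1+\ln(g/\sigma)\ge\ln8$.

Thus $I\le2\theta^2W$ by (2), and (3) gives (a).

In case (b), the bundle of an isolating trial is a single arc. Since $g_i(y^\tau)\ge2\rho$, we have $|r_i-1|>\gamma$, and so $D_i\ge\gamma^2/4$. Hence $I\le8\theta^2W/\gamma^2$. Now (b) follows from (3) and $m_u\le n$. ∎

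We assume from now on that the conclusions of Lemma 2 hold.

**3. Covers.** A *rectangle* is the product of a set of rows and a set of columns. A *cover* consists of a system $\mathcal C$ of difference constraints on a vector $x\in\mathbb R^V$, together with a set $Z$ of *exposed* cells.

**Lemma 3.** *Let $\theta\in\{\delta,\delta_1\}$ and let $y$ be admissible. With high probability, one can construct in $n^{1+o(1)}$ time a random cover with the following properties, where $\Lambda=O(\log n)$.*

(a) *$Z$ is a union of $\kappa^{O(1)}$ rectangles, and membership in it can be tested in constant time. It contains all cells with $\ell_y\le\rho$.*

(b) *If $x$ satisfies $\mathcal C$, then $\ell_x(e)\ge-\Lambda\ell_y(e)$ for all cells $e\notin Z$.*

(c) *For each fixed $\tau$ for which $y$ is $\theta$-close, $y^\tau$ satisfies $\mathcal C$ with probability at least $3/4$.*

(d) *If $y$ is $\theta$-close for some $\tau$, the expected number of arcs in $Z$ is at most $\kappa^3\theta^2n^2$.*

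*Proof.* Put $k=(\kappa\theta)^{-2}\le K$. Sample $O(k\log n)$ cells in each row to obtain powers of two $\hat d(u,\sigma)\in[n/k,4n]$ such that, with high probability,
$$\max(d(u,\sigma),n/k)\le\hat d(u,\sigma)\le4\max(d(u,\sigma),n/k).$$
Call $\sigma$ *calm* for $u$ if $\hat d(u,8\sigma)\le\kappa\hat d(u,\sigma)$. Since $4k<\kappa^{39}$, among any 39 consecutive scales below the largest, one is calm.

*Constraints.* Do the following separately for each scale $\sigma<8^{40}$ and each power of two $D$ with $4n/k<D\le4n$. Let $U$ be the set of rows for which $\sigma$ is calm and $\hat d(u,\sigma)=D$. Let $H$ consist of their arcs with $\ell_y\le\sigma$. Every row of $U$ has between $D/4$ and $D$ neighbors in $H$. The graph $H$ is not built, since a cell can be tested for membership directly.

Order the rows and the columns independently at random. Let $h(u)$, the *hub* of $u\in U$, be its first neighbor in $H$. With high probability all hubs lie among the first $O((n/D)\log n)$ columns, and we search only these.

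Let $z(v)$ be the first neighbor of a column $v$ in $H$. The rows of $U$ among the first $k$ rows are called *anchors*. If $z(v)$ is an anchor, give $v$ the *label* $h(z(v))$. Other columns remain unlabeled. The labels are found by reading the anchors' rows.

Next build a graph on the hubs, whose edges are called *ties*. Draw $kn/D$ uniformly random cells in succession. Whenever a drawn cell $(u,v)$ belongs to $H$ and $v$ is labeled, tie $h(u)$ to the label of $v$, unless their distance in the graph of ties is already at most $p=2\log n+2$.

Writing $\Delta=x-y$, put the following constraints in $\mathcal C$:

1. $\ell_x(u,h(u))\ge0$ for $u\in U$, and $\ell_x(z(v),v)\ge0$ for labeled $v$.
2. $\Delta_{h(z)}-\Delta_z\le8\sigma$ for each anchor $z$.
3. $|\Delta_h-\Delta_{h'}|\le32\sigma$ for each tie $hh'$.

*Exposed cells.* Sort the columns by $y$ and cut them into $k$ equal blocks. Consider a row $u$ and a block. Expose all their cells unless the lengths of these cells lie in a single interval $(\sigma'/8,\sigma']$, where $\sigma'$ is a scale with $8\rho\le\sigma'\le1$.

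In the latter case, take the least calm $\sigma\ge\sigma'$ and put $D=\hat d(u,\sigma)$. If $D\le4n/k$, again expose all the cells. Otherwise use the structure built for $(\sigma,D)$. Expose $(u,v)$ unless $v$ has a label within distance $p$ of $h(u)$.

*Proof of* (a). Within a block, the exposed columns of a row depend only on the triple $(\sigma,D,h(u))$, unless all are exposed. There are $\kappa^{O(1)}$ triples. Tables of the triples, labels and hub distances give the membership test.

*Proof of* (b). Let $(u,v)$ be unexposed and put $z=z(v)$. The constraints give
$$\Delta_u\le\Delta_{h(u)}+\sigma,\qquad \Delta_{h(u)}\le\Delta_{h(z)}+32p\sigma,$$
$$\Delta_{h(z)}\le\Delta_z+8\sigma,\qquad \Delta_z\le\Delta_v+\sigma.$$
Thus $\ell_x(u,v)\ge-(32p+10)\sigma$. Also $\sigma<8^{39}\ell_y(u,v)$, so we may take $\Lambda=8^{39}(32p+10)$.

*Proof of* (c). Take $x=y^\tau$. The constraints of type 1 hold by admissibility. Call an arc of $H$ *bad* if its length for $y^\tau$ exceeds $8\sigma$. Along every other arc of $H$, the values of $\Delta$ differ by at most $8\sigma$. By calmness and Lemma 2(a), the number of bad arcs is
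$$B=O(\kappa D\theta^2n\log n).$$

A row of $U$ is an anchor with probability $k/n$, and its hub is a uniform neighbor. So the expected number of violated constraints of type 2 is at most $4kB/(nD)$.

A tie created by $(u,v)$ can be violated only if one of the four arcs
$$(u,h(u)),\quad (u,v),\quad (z(v),v),\quad (z(v),h(z(v)))$$
is bad. If $(u,v)$ is uniform in $H$, each of these arcs is uniform in $H$, because $h$ and $z$ select uniform neighbors independently. So the expected number of violated ties is at most $(kn/D)\cdot4B/n^2$.

The two bounds add up to $O(k\kappa\theta^2\log n)=O(\kappa^{-1}\log n)$. Summing over the $O(\log^2n)$ pairs $(\sigma,D)$ proves (c), provided $a>3$.

*Proof of* (d). In each row, only $O(\log n)$ blocks straddle a scale. Arcs of length at most $\rho$ are counted by Lemma 2(b). The case $D\le4n/k$ exposes at most $4n/k$ arcs per row and scale. Together these cases give $\tilde O(n^2/k)$ arcs.

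Now fix $(\sigma,D)$. A column of degree $j$ in $H$ is unlabeled with probability at most $e^{-jk/n}$. So unlabeled columns contribute at most $n^2/k$ arcs in expectation.

The graph of ties has no cycle of length at most $p+1$. Hence it has at most twice as many edges as vertices, for otherwise it would contain a subgraph of minimum degree 3 and thus such a cycle. There are therefore $O((n/D)\log n)$ ties.

The conditional probability that the next drawn cell creates a tie never increases. After $kn/D$ draws, its expectation is consequently $O(k^{-1}\log n)$. This probability, multiplied by $n^2$, is the number of arcs $(u,v)\in H$ for which the label of $v$ is farther than $p$ from $h(u)$.

The total is $\tilde O(n^2/k)$, which is at most $\kappa^3\theta^2n^2$ when $a$ is large. ∎

**4. Two search procedures.** The first procedure finds cells not yet inspected. It uses Coppersmith's theorem [19], in the form given in [20]: over $\mathbb F_2$, the product of an $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix is computed by an explicit arithmetic circuit of size $N^2\log^{O(1)}N$.

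**Lemma 4.** *Suppose that $Q=\log^{O(1)}n$ rectangles arrive one at a time. Call a cell of a rectangle new if it belongs to no earlier rectangle. The new cells of each rectangle can be listed before the next one arrives, in $O(n^2)$ expected time altogether. The lists are correct with high probability.*

*Proof.* We may assume that $Q\ge4$ is a power of two. Let $\alpha_i(u)\beta_i(v)$ be the indicator of the $i$th rectangle. When the $j$th arrives, choose independent uniform subsets $T_1,\dots,T_{\log Q}$ of $\{1,\dots,j-1\}$. Over $\mathbb F_2$, put
$$P(u,v)=\alpha_j(u)\beta_j(v)\prod_l\Big(1+\sum_{i\in T_l}\alpha_i(u)\beta_i(v)\Big).$$
This equals 1 on every new cell. On any other cell it equals 1 with probability at most $1/Q$. A table of flags lets us discard an old cell in constant time. It therefore suffices to list the ones of $P$ in expected time $O(|P|+n^2/Q)$, where $|P|$ is their number.

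Expanding the product gives $P=XY$ with inner dimension
$$R=Q^{\log Q}=2^{O((\log\log n)^2)}.$$
Both factors are computed in $n^{1+o(1)}$ time. A single entry of $P$ then costs $O(R)$ operations.

*Grouping.* Let $w_0(u)$ be the larger of $n/Q$ and the number of ones in row $u$. By sampling entries, find with high probability a power of two $w(u)$ between $w_0(u)$ and $\min(n,4w_0(u))$. Order the columns at random, and cut row $u$ into $w(u)$ equal groups.

There are $O(|P|+n^2/Q)$ groups, each of size at most $Q$. Put $q=4\log R+1$. A group contains more than $q$ ones with probability at most $1/q!\le R^{-4}$.

For each group size, take a binary BCH parity-check matrix in which every set of at most $2q$ columns is independent. It has $f=O(q\log Q)$ rows. A group with at most $q$ ones is determined by its $f$-bit syndrome. A table of size $n^{o(1)}$ decodes the syndrome in constant time, plus constant time for each one reported.

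*Computing the syndromes.* Fix a group size and a syndrome bit. The values of this bit form a matrix product with inner dimension $R$. Its left factor consists of the relevant rows of $X$, and its right factor consists of sums of columns of $Y$.

Put $N=R^{10}$ and split this product into products of size $N\times R\times N$. Evaluate Coppersmith's circuit on $\log n$ of them at once, one in each bit position of a word. Use the same layout for all syndrome bits. Including the packing of the inputs, the cost per group is
$$O\Big(\frac{f\log^{O(1)}N}{\log n}+\frac{fR}{N}\Big)=o(1).$$
Padding adds $n^{1+o(1)}$ time.

The syndromes of $\log n$ groups are now spread over $f$ words. Cut these words into pieces of $\lfloor(\log n)/(2f)\rfloor$ bits. Concatenate corresponding pieces, and transpose each concatenation using a table with at most $\sqrt n$ entries. This extracts all $\log n$ syndromes in $O(f^2+\log n)$ time, which is constant per group.

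*Repairing errors.* Give each column a random string of $O(\log n)$ bits, and cut the columns into strips of width $R^2$. For each row and strip, compute the binary sum of the strings at the ones of $P$. This costs $O(R)$ word operations, once the corresponding sums for the rows of $Y$ have been computed. The total is $O(n^2/R)$.

Compare the result with the sum over the decoded ones. With high probability every decoding error causes a mismatch. On a mismatch, compute that part of the row directly, in $O(R^3)$ time. A mismatch has probability at most $R^2\cdot R^{-4}$. So repairs and false reports cost $O(n^2/R)$ in expectation. ∎

The second procedure finds arcs that have become much shorter. We use the following consequence of the expander decomposition in [21]. With high probability, the edges of a graph can be partitioned in near-linear time into subgraphs of conductance $\phi=\Omega(\log^{-3}n)$, each vertex lying in $O(\log n)$ of them.

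**Lemma 5.** *Let $\hat L$ be a list of arcs and $\hat y$ a potential. After $\tilde O(n+|\hat L|)$ preprocessing, the following holds with high probability. Given any potential $y$, all arcs of $\hat L$ with $\ell_{\hat y}>\rho$ and $\ell_y<\ell_{\hat y}/2$ can be found in $\tilde O(n+B)$ time. Here $B$ is the number of arcs of $\hat L$ with $|\ell_y-\ell_{\hat y}|>3\gamma\ell_{\hat y}$.*

*Proof.* Group the arcs by dyadic intervals $(\sigma/2,\sigma]$ of $\ell_{\hat y}$, and decompose each group as an undirected graph. In one resulting subgraph, let $\mu$ be a degree-weighted median of $\Delta=y-\hat y$. Each arc sought has an end with $|\Delta-\mu|>\sigma/8$. Scan the arcs at all such vertices.

Let $B'$ be the contribution of this subgraph to $B$, and put $V_j=\{\Delta>\mu+3\gamma\sigma j\}$. At least $\phi\operatorname{vol}(V_{j+1})$ edges leave $V_{j+1}$. All but $B'$ of them end in $V_j$. Therefore
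$$\operatorname{vol}(V_{j+1})>2B'/\phi\quad\Longrightarrow\quad\operatorname{vol}(V_j)\ge(1+\phi/2)\operatorname{vol}(V_{j+1}).$$
It follows that $\operatorname{vol}(V_J)\le2B'/\phi$ for some $J=O(\log^4n)$. For large $n$ we have $3\gamma J\le1/8$. The same argument applies below the median, so $O(B'/\phi)$ arcs are scanned. ∎

**5. Description of the algorithm.** Let $\lambda$ be a power of two in $[1/(8\Lambda),1/(4\Lambda)]$. Choose $T=\Theta(\log^2n)$ so that $2W(1-\lambda)^{T/4}<\rho/2$, and put $\eta=\rho/(2T)$. Let $\varepsilon=n^{-O(1)}$ be a sufficiently small power of two.

The algorithm maintains a number $\tau$, a potential $y$, and a list $L$ of arcs. It starts with $\tau=\rho/(2M)$, $y=y^{\rm in}$ and $L=\emptyset$. The following conditions are kept:

(C1) $y$ is admissible, its coordinates are multiples of $\varepsilon$, and $g_i(y)\ge\rho$ for all $i$.

(C2) Between steps, $G_\tau(y)<\rho$.

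Both hold initially, because $y^{\rm in}$ maximizes every $g_i$ and $F(y^{\rm in})\le M$.

The work is divided into *stages*, which continue until $\tau\ge4W$. At the start of a stage, put $\hat y=y$ and $\hat L=L$, and perform the preprocessing of Lemma 5. Construct $T$ independent covers at $\hat y$ with $\theta=\delta_1$. For each of them, extract the exposed arcs of $\hat L$. These *stage covers* spare us a scan of $\hat L$ at every iteration.

A stage consists of $\delta_1/(2\delta)$ *steps*. A step multiplies $\tau$ by $1+\delta$ and then performs $T$ *iterations*. Thus $\tau$ grows by a factor of at most $1+\delta_1$ in a stage. The $j$th iteration of a step has three parts.

*Exposing.* Construct a fresh cover at $y$ with $\theta=\delta$. Submit its rectangles to the procedure of Lemma 4, one instance of which serves the entire run. Inspect the new cells, and append the arcs among them to $L$. Declare the following arcs *active*:

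1. all arcs appended during the current stage;
2. the arcs of $\hat L$ exposed by the $j$th stage cover;
3. the arcs returned by Lemma 5 for $y$.

*Solving.* For each bundle write $g=g_i(y)$. Let $p_i$ be the piecewise linear interpolation of $-\ln$ on $[\rho,1]$. Its nodes are $\rho$, $1$, $g$, and the points $g\pm2^l\varepsilon$ ($l=0,1,\dots$) that lie in this interval. Put
$$q_i(z)=2p_i\big((g+z)/2\big)+\ln g.$$
This function is convex and decreasing, and has $O(\log n)$ pieces. For $z\in[\rho,1]$,
$$q_i(z)\le-\ln z+4\varepsilon/\rho,\tag{4}$$
$$-\ln\big(g+\lambda(z-g)\big)\le-(1-\lambda)\ln g+\lambda q_i(z).\tag{5}$$

To see (4), first suppose that $|z-g|\ge2\varepsilon$. Then $(g+z)/2$ lies between two nodes that both lie between $g$ and $z$. Their chord is below the chord over $g$ and $z$, which gives (4). If $|z-g|<2\varepsilon$, use the Lipschitz constant $1/\rho$. Inequality (5) follows from $-\ln\le p_i$, the convexity of $p_i$, and $\lambda\le1/2$.

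Now minimize
$$\Psi(x)=\tau F(x)+\sum_iq_i(g_i(x))$$
over potentials $x$ subject to the following constraints: $g_i(x)\ge\rho$ for all $i$, $\ell_x\ge0$ on active arcs, and the constraints of both the fresh cover and the $j$th stage cover.

This problem is dual to a minimum-cost circulation problem. For a bundle $S_i$ in row $u$, introduce a variable $\xi_i$ with $x_u+\rho\le\xi_i\le x_v$ for all $(u,v)\in S_i$, and use the term $q_i(\xi_i-x_u)$. Up to a constant, the objective is then a sum of terms $c\max(w-w'-d,0)$ in pairs of variables. Each such term corresponds to an arc of capacity $c$ and cost $d$. A constraint is represented by a term whose capacity exceeds the sum of the capacities in the objective.

Round the slopes down to multiples of $\varepsilon$. After scaling, all data are integers of size $n^{O(1)}$. By [9, Theorem 2.1], for such data an optimal circulation and optimal integer node prices are found in expected time $\tilde O(\text{number of nodes and arcs})$. If the constraints are consistent, the prices give a minimizer $x$ of the rounded problem.

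*Moving.* Check that $x$ satisfies the constraints and that $\Psi(x)<\Phi_\tau(y)$, evaluating both sides to precision $\varepsilon$. If so, replace $y$ by $y+\lambda(x-y)$, with every coordinate rounded down to a multiple of $\varepsilon$. Otherwise leave $y$ unchanged.

**Lemma 6.** *An iteration preserves (C1) and increases $G_\tau$ by at most $\eta$. If $y^\tau$ satisfies the constraints of both covers, then the new value of $G_\tau$ is at most $(1-\lambda)G_\tau(y)+\eta$.*

*Proof.* Suppose that a move is made. We claim that $\ell_x(e)\ge-2\Lambda\ell_y(e)$ for every arc $e$. There are three cases.

- An active arc has $\ell_x(e)\ge0$.
- An arc outside $L$ is not exposed by the fresh cover, so Lemma 3(b) applies.
- An inactive arc of $L$ belongs to $\hat L$ and is not exposed by the stage cover. Hence $\ell_{\hat y}(e)>\rho$ and $\ell_x(e)\ge-\Lambda\ell_{\hat y}(e)$. Since Lemma 5 did not return it, $\ell_{\hat y}(e)\le2\ell_y(e)$.

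As $\lambda\le1/(4\Lambda)$, the potential $y'=y+\lambda(x-y)$ is admissible. By concavity of $g_i$ and (5), it satisfies $g_i(y')\ge\rho$ and
$$\Phi_\tau(y')\le(1-\lambda)\Phi_\tau(y)+\lambda\Psi(x).$$
Rounding down preserves every difference constraint whose right side is a multiple of $\varepsilon$. This proves (C1).

If $y^\tau$ satisfies both covers, it is feasible for the auxiliary problem. By (4), we then have $\Psi(x)\le\Phi_\tau(y^\tau)$, up to rounding errors. This gives the claimed decrease if the move is made. If it is refused, $G_\tau(y)$ is already no larger than these errors.

All errors together are $n^{O(1)}\varepsilon$, and we choose $\varepsilon$ to make them at most $\eta$. ∎

We now verify (C2). By Lemmas 1 and 6, $y$ is $\delta$-close throughout a step. Also, $\hat y$ is $\delta_1$-close for every $\tau$ in the stage.

Fix a step. Its target $y^\tau$ does not depend on the covers. By Lemma 3(c), with high probability $y^\tau$ satisfies at least $T/2$ stage covers. It satisfies each fresh cover with conditional probability at least $3/4$. So with high probability at least $T/4$ iterations give the decrease in Lemma 6. At the end of the step,
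$$G_\tau(y)\le2W(1-\lambda)^{T/4}+T\eta<\rho.$$

*Finishing.* After the last stage, construct one more fresh cover at $y$ and append its new arcs to $L$. Every arc outside $L$ now has length greater than $\rho$. Use [9] to find an integer maximum flow in the subnetwork formed by $A_0$, $L$ and the bundles.

**Lemma 7.** *This flow has value $\nu$.*

*Proof.* Suppose not. Let $x$ be the indicator of the source side of a minimum cut in the subnetwork. Then $F(x)\le\nu-1\le F(y)-1$, and $\ell_x\ge0$ on $L$ and on the bundles.

Put $y'=y+(\rho/2)(x-y)$. An arc outside $L$ has length at least $(1-\rho/2)\rho-\rho/2\ge0$ for $y'$. Thus $y'$ is admissible. Moreover, $g_i(y')\ge(1-\rho/2)g_i(y)$. Since $\tau\ge4W$,
$$\Phi_\tau(y')-\Phi_\tau(y)\le-\tau\rho/2+W\rho\le-W\rho.$$
This contradicts (C2). ∎

**6. Estimate of the running time.** We bound the expected work up to the first failure, if any, of the events asserted to hold with high probability.

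There are $\tilde O(\kappa^{15})$ stages and $\tilde O(\kappa^{20})$ iterations. The bundles and covers take $n^{1+o(1)}$ time in total. The number of submitted rectangles is polylogarithmic. So, by Lemma 4, listing and inspecting their new cells takes $O(n^2)$ time.

By Lemma 3(d), an iteration appends at most $\kappa^{-37}n^2$ arcs in expectation. Hence the expected final size of $L$ is $\tilde O(\kappa^{-17}n^2)$. Processing $L$ at the start of every stage costs $\tilde O(\kappa^{-2}n^2)$ altogether.

The expected numbers of active arcs of the three kinds in one iteration are, respectively,
$$\tilde O(\kappa^{-32}n^2),\qquad O(\kappa^{-27}n^2),\qquad \tilde O(\kappa^{-30}n^2).$$
The first bound holds because a stage has $\tilde O(\kappa^5)$ iterations. The second is Lemma 3(d) with $\theta=\delta_1$.

For the third, apply Lemma 2(b) to both $y$ and $\hat y$. Outside $\tilde O(\delta_1^2n^2)$ arcs, both lengths have relative error at most $\gamma$ with respect to $\ell_{y^\tau}$, and hence $|\ell_y-\ell_{\hat y}|\le3\gamma\ell_{\hat y}$. This also bounds the query time in Lemma 5.

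All auxiliary problems and the final flow therefore take expected time
$$\tilde O\big(\kappa^{-7}n^2+\kappa^{20}|A_0|\big)+n^{1+o(1)}.$$
Choose $a$ large enough for Lemma 3, and so that $\kappa$ dominates the factors hidden by $\tilde O$ in these estimates. Put $b=21a$. The expected work is then $O(n^2)$.

Stop a run if it exceeds a sufficiently large constant multiple of $n^2$. By Markov's inequality, a run produces a maximum flow with probability at least $1/2$. In $O(n^2)$ time we check its feasibility and search the residual graph of the whole network. This either supplies a minimum cut or shows that the run must be repeated. The expected number of runs is at most two, which proves the theorem. ∎

**References**

[1] A.V. Karzanov, Determining the maximal flow in a network by the method of preflows, *Soviet Math. Dokl.*, **15**, 1974, 434–437.

[2] E.A. Dinic, Algorithm for solution of a problem of maximum flow in a network with power estimation, *Soviet Math. Dokl.*, **11**, 1970, 1277–1280.

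[3] J. Cheriyan, T. Hagerup and K. Mehlhorn, An $o(n^3)$-time maximum-flow algorithm, *SIAM J. Comput.*, **25**, 1996.

[4] T. Feder and R. Motwani, Clique partitions, graph compression and speeding-up algorithms, *J. Comput. System Sci.*, **51**, 1995.

[5] J. van den Brand, Y.T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song and D. Wang, Bipartite matching in nearly-linear time on moderately dense graphs, *FOCS*, 2020.

[6] J. van den Brand, Y.T. Lee, Y.P. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *STOC*, 2021.

[7] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, *FOCS*, 2022.

[8] A. Bernstein, J. Blikstad, J. Li, T. Saranurak and T.-W. Tu, Combinatorial maximum flow via weighted push-relabel on shortcut graphs, *FOCS*, 2025.

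[9] A. Wice, Maximum flow and minimum-cost flow in near-linear time, arXiv:2612.21496, 2026.

[10] D. Dadush, J.B. Orlin, A. Sidford and L.A. Végh, From incremental transitive cover to strongly polynomial maximum flow, arXiv:2510.20368, 2025.

[11] J. Renegar, A polynomial-time algorithm, based on Newton's method, for linear programming, *Math. Programming*, **40**, 1988.

[12] Y.T. Lee and A. Sidford, Path finding methods for linear programming, *FOCS*, 2014.

[13] D.R. Karger, P.N. Klein and R.E. Tarjan, A randomized linear-time algorithm to find minimum spanning trees, *J. ACM*, **42**, 1995.

[14] I. Althöfer, G. Das, D. Dobkin, D. Joseph and J. Soares, On sparse spanners of weighted graphs, *Discrete Comput. Geom.*, **9**, 1993.

[15] K.G. Larsen and R. Williams, Faster online matrix-vector multiplication, *SODA*, 2017.

[16] A. Abboud, R. Williams and H. Yu, More applications of the polynomial method to algorithm design, *SODA*, 2015.

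[17] M.A. Iwen and C.V. Spencer, A note on compressed sensing and the complexity of matrix multiplication, *Inform. Process. Lett.*, **109**, 2009.

[18] D.S. Hochbaum and J.G. Shanthikumar, Convex separable optimization is not much harder than linear optimization, *J. ACM*, **37**, 1990.

[19] D. Coppersmith, Rapid multiplication of rectangular matrices, *SIAM J. Comput.*, **11**, 1982.

[20] R. Williams, Faster all-pairs shortest paths via circuit complexity, *SIAM J. Comput.*, **47**, 2018.

[21] T. Saranurak and D. Wang, Expander decomposition and pruning: faster, stronger, and simpler, *SODA*, 2019.
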